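# A Multilevel Simultaneous Perturbation Newton Algorithm for Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize the long-run average cost of a parameterized Markov process over a compact convex set, using simulation alone. Our Newton algorithm sorts the excursions of the process by size and uses a different perturbation radius for each size. Suppose that the excursion sizes have tail exponent $\alpha>1$ and that the return states form a uniformly ergodic chain. If the objective is twice continuously differentiable, the iterates converge almost surely to the set of Kuhn–Tucker points. Suppose further that $\alpha>2$, that the objective is strongly convex, and that the log-density of the driving noise is, up to a linear term, uniformly $\beta$-smooth in the parameter, with $\beta>2$. The mean squared error after $T$ expected transitions is then at most of order $T^{-\rho}$, up to logarithms, where
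$$\rho=\min\{1-1/\beta,\ 2-3/\alpha\}.$$
The algorithm needs neither $\alpha$ nor the density. We prove that this exponent is minimax optimal. For $2<\alpha<1+\beta/2$, it strictly exceeds the exponent attainable on the same models from values of the objective observed in Gaussian noise.

**Keywords** Newton algorithms · Simultaneous perturbation · Long-run average cost · Regenerative simulation · Heavy tails · Minimax rates

## 1 Introduction

In simulation optimization, the performance $J(\theta)$ of a system has no closed form and has to be minimized from sample paths. Likelihood ratio methods [1, 2] estimate its gradient when the law of the driving noise is known. When that law is unknown, one can compare simulations at nearby parameters, as in the Kiefer–Wolfowitz scheme [3] and in simultaneous perturbation stochastic approximation [4].

Newton versions of the latter were developed by Spall [5]. For the average cost of a Markov process, Bhatnagar and Prashanth [6] introduced a balanced three-simulation Hessian estimate. Their main results (Theorems 4.1 and 4.2 there) state that, for a twice continuously differentiable $J$ and a small fixed perturbation, the iterates approach a neighbourhood of the equilibria of a projected Newton flow. These equilibria may include spurious boundary points, and no rate is given. Estimators with reduced bias and finite-time bounds appear in [7, 8].

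The best general rates come from treating the simulator as a source of noisy values of $J$. For a strongly convex objective of Hölder smoothness $s\ge2$, the optimal mean squared error is $T^{-(1-1/s)}$ [9]. Recent work determines the dependence of such bounds on the dimension [10] and on the Hessian [11]. Markov noise with fast mixing is treated in [12], and in [13] when the chain does not depend on the parameter.

A simulation also reveals when the process returns to a given set of states. We show that this information can improve the exponent. Long excursions are sensitive to the parameter and call for small perturbations. Short excursions produce most of the noise and call for large ones. We therefore use a separate radius for each excursion size. Our results are as follows.

1. If $J$ is twice continuously differentiable and the excursions satisfy a tail and ergodicity condition with exponent $\alpha>1$, the iterates converge almost surely to the exact Kuhn–Tucker set (Theorem 4.1).
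2. If also $\alpha>2$, the noise density has smoothness $\beta>2$ and $J$ is strongly convex, the mean squared error is $O(T^{-\rho})$ up to logarithms (Theorem 4.2). Without convexity, the same exponent holds along paths that converge to a point with positive definite Hessian.
3. No algorithm has a better exponent over this class of models (Theorem 5.1). For $\alpha\le3\beta/(\beta+1)$, this remains true when the likelihood ratios are known.
4. On the same class, a method that sees only values of $J$ in Gaussian noise has exponent at most $1-1/\min\{\beta,2\alpha-2\}$ (Theorem 5.2).

For example, take $\beta=10$. When $\alpha=5/2$, the exponent improves from $2/3$ to $4/5$. When $\alpha=3$, it improves from $3/4$ to $9/10$. To our knowledge, the rate in items 2 and 3 and the separation in item 4 are new.

Several ingredients are borrowed. The second difference is that of [6], the ratio formula for regenerative gradients is classical [1, 2], and the bias-cancelling weights are from [9]. Dividing effort among levels follows multilevel Monte Carlo [14], and hiding the difference between two models in a rare event is a standard device for heavy tails [15]. Our new ingredients are the level-dependent radii, their selection from data, and the bound of Lemma 4.1.

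Section 2 gives the framework and Sect. 3 the algorithm. Section 4 contains the convergence analysis and Sect. 5 the lower bounds. Section 6 concludes.

## 2 The Framework

Let $C\subset\mathbb R^N$ be compact and convex with nonempty interior, and let $C_r:=\{\theta:\operatorname{dist}(\theta,C)\le r\}$. As in [6], simulations may be run outside $C$. We take the $\mathbb R^d$-valued Markov process $\{X_t\}$ to be defined for $\theta\in C_2$, the radius being a normalization. Given a measurable cost $h$, we wish to minimize over $C$
$$J(\theta):=\lim_{l\to\infty}\frac1l\sum_{t=0}^{l-1}h(X_t).$$
The set of Kuhn–Tucker points is
$$\mathcal S:=\{\theta\in C:\nabla J(\theta)\cdot(z-\theta)\ge0\text{ for all }z\in C\}.$$

Fix a measurable set $\mathcal X_0$ of states and a state $x_0\in\mathcal X_0$. An *excursion* starts in $\mathcal X_0$ and ends at $\tau:=\min\{t\ge1:X_t\in\mathcal X_0\}$. Its *size* is $\sum_{t<\tau}(1+|h(X_t)|)$. Let $Q_\theta(x,\cdot)$ be the law of $X_\tau$ given $X_0=x$.

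**Assumption 2.1** *There are $\alpha>1$, $K<\infty$, $\gamma\in(0,1)$ and probability measures $\pi_\theta$ such that, for all $\theta\in C_2$, $x\in\mathcal X_0$, $y>0$ and $b\ge1$,*
$$P_{\theta,x}(\text{size}\ge y)\le Ky^{-\alpha},\qquad \|Q_\theta^b(x,\cdot)-\pi_\theta\|_{TV}\le K\gamma^b .$$

This replaces the Lyapunov condition of [6], whose compact set plays the role of $\mathcal X_0$. It asks for more than a finite mean return time, but it concerns constant parameters only. The process itself may mix at a merely polynomial rate. The second inequality is automatic in the *regenerative case* $\mathcal X_0=\{x_0\}$.

By the ergodic theorem for the sequence of excursions, $J=w_1/w_2$, where
$$w(\theta):=\int\pi_\theta(dx)\,E_{\theta,x}\Big(\sum_{t<\tau}h(X_t),\ \tau\Big)\in\mathbb R^2 .$$
The function $w$ is bounded and $w_2\ge1$.

A *tour* consists of $b$ consecutive excursions from $x_0$ under one parameter. Let $Y$ be their total size, and let $W\in\mathbb R^2$ be the cost and length of the last one. Both $|W|$ and the length of the tour are at most $Y$. Writing $w^b(\theta):=E_\theta W$, Assumption 2.1 and a union bound give
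$$|w^b(\theta)-w(\theta)|\le c\gamma^b,\qquad P_\theta(Y\ge y)\le Kb^{1+\alpha}y^{-\alpha}.\tag{1}$$
In the regenerative case, $w^1=w$. A tour has *level* $j\ge0$ if the event $A_j:=\{2^j\le Y<2^{j+1}\}$ occurs.

**Assumption 2.2** *$J$ is twice continuously differentiable on $C_1$.*

This is the smoothness assumption of [6]. For rates, we use smoothness of a single transition instead. For $s>0$, let $\|f\|_{C^s}$ be the sum of the supremum norms of the derivatives of order at most $\ell:=\lceil s\rceil-1$ and the $(s-\ell)$-Hölder constant of the $\ell$th derivative.

**Assumption 2.3** *The process has the form $X_{t+1}=\Phi(X_t,\xi_{t+1})$. Given the past and $X_t=x$, the noise $\xi_{t+1}$ has law*
$$\exp\{\theta\cdot g(x,\xi)+\psi(\theta,x,\xi)\}\,\nu(x,d\xi),$$
*where $\|\psi(\cdot,x,\xi)\|_{C^\beta(C_2)}\le K$ for all $x,\xi$ and some $\beta>2$.*

The algorithm knows none of $\Phi,g,\psi,\nu$. The map $\Phi$ need only be measurable, and $g$ may be unbounded. Gaussian noise with mean $\theta$ satisfies the assumption for every $\beta$. So do exponential service times with rate $\theta$ and Lomax service times with scale $\theta$, when $\theta$ stays away from zero. Lemma 4.2 shows that Assumptions 2.1 and 2.3 with $\alpha>2$ imply Assumption 2.2.

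We write
$$\rho:=\min\Big\{1-\frac1\beta,\ 2-\frac3\alpha\Big\},\qquad \alpha_c:=\frac{3\beta}{\beta+1}.$$
The two terms in $\rho$ agree at $\alpha=\alpha_c$. Constants $c$ may change from line to line. They depend only on $C,\alpha,\beta,K,\gamma$ and, where it appears, the convexity constant $\mu$. When Assumption 2.3 is not in force, they may also depend on $J$.

## 3 The Algorithm

Fix $\beta>2$ and $\theta_1\in C$. Let $U$ be uniform on $[-1,1]$, and let $\Delta$ be uniform on $\{\pm N^{-1/2}\}^N$. Choose a polynomial $\kappa$ with
$$E[U^i\kappa(U)]=\mathbf 1\{i=1\}\quad\text{for all integers }0\le i<\beta .\tag{2}$$
One exists because the moment matrix of $U$ is nonsingular.

At iteration $k$, use $b=1$ in the regenerative case and $b=k^2$ otherwise. Set
$$\delta_k:=\frac1{2k^2},\qquad a_k:=k^{-2/3},\qquad r_j:=\frac1{2\sqrt{N2^{j+1}}}.$$
Choose a number $j_k\in[0,k]$, with default $j_k=0$. All tours and perturbations are drawn independently. The unit coordinate vectors are $e_1,\dots,e_N$.

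**Step 1** Run $2^k$ tours at $\theta_k$ and at each of the points $\theta_k\pm\delta_ku$, for $u$ of the form $e_i\pm e_l$. At each point, let $\hat w$ be the average of $W$ and let $\hat J:=\hat w_1/\hat w_2$. Form the balanced second differences
$$D(u):=\frac{\hat J(\theta_k+\delta_ku)+\hat J(\theta_k-\delta_ku)-2\hat J(\theta_k)}{\delta_k^2}.$$
Define a Hessian estimate and a coarse gradient estimate by
$$(\hat H_k)_{il}:=\frac{D(e_i+e_l)-D(e_i-e_l)}4,\qquad (\bar G_k)_i:=\frac{\hat J(\theta_k+2\delta_ke_i)-\hat J(\theta_k-2\delta_ke_i)}{4\delta_k}.$$
Obtain $M_k$ from $\hat H_k$ by replacing its negative eigenvalues with zero.

**Step 2** For each $j=0,\dots,k$, put $m_j:=\lceil2^k(1+|j-j_k|)^{-2}\rceil$ and do the following.

(a) Run $m_j$ pilot tours, each at $\theta_k+2^{-(j+1)/2}e$ with a fresh $e$ uniform on $\{\pm e_1,\dots,\pm e_N\}$. Let $Z_j$ be the number of them that have level $j$. Set $\zeta_j:=(1+Z_j)^{-1/(2\beta)}$.

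(b) If $Z_j=0$, set $\Gamma_j:=0$. Otherwise repeat $m_j$ times: draw $(U,\Delta)$, run one tour at each of $\theta_k\pm r_j\zeta_jU\Delta$, and compute
$$N\kappa(U)\,\frac{W^+\mathbf 1_{A_j^+}-W^-\mathbf 1_{A_j^-}}{2r_j\zeta_j}\,\Delta^{\mathsf T}.\tag{3}$$
Let $\Gamma_j$ be the average of these $2\times N$ matrices.

**Step 3** With $v(w):=(1/w_2,\,-w_1/w_2^2)^{\mathsf T}$, set
$$\tilde G_k:=\Big(\sum_{j=0}^k\Gamma_j\Big)^{\mathsf T}v(\hat w(\theta_k)).$$
Let $G_k$ be the projection of $\tilde G_k$ onto the ball with centre $\bar G_k$ and radius $1/k$.

**Step 4** Let $\theta_{k+1}$ be a measurably chosen minimizer of
$$\Psi_k(y):=G_k\cdot(y-\theta_k)+\tfrac12(y-\theta_k)^{\mathsf T}M_k(y-\theta_k)$$
over $\{y\in C:|y-\theta_k|\le a_k\}$.

**Remark 3.1** Iteration $k$ uses $O(2^k)$ tours, each of expected length $O(b)$. The expected number of transitions needed to produce $\theta_k$ is therefore at most $cb2^k$. In the regenerative case, the whole algorithm can run on one trajectory. Otherwise, each tour restarts from $x_0$. Unlike [6], we use growing batches, and Step 1 visits $O(N^2)$ parameters.

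**Remark 3.2** Step 4 removes the spurious equilibria that arise from projecting a Newton direction in the Euclidean norm. For example, let $C=[-1,1]^2$ and $J(\theta)=\frac12(\theta-z)^{\mathsf T}H(\theta-z)$, with $z=(0,2)$ and $H=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. The projected flow of [6] has the single equilibrium $(0,1)$, whereas $\mathcal S=\{(1/2,1)\}$.

## 4 Convergence Analysis

We first study the smoothness of each level, then the estimation errors, and finally the iterates. Let $\mathcal F_k$ be the history before iteration $k$.

### 4.1 Smoothness of the Levels

For $\theta\in C_1$, let
$$p_j(\theta):=\frac1{2N}\sum_{e\in\{\pm e_1,\dots,\pm e_N\}}P_{\theta+2^{-(j+1)/2}e}(A_j).$$
This is the probability that a pilot tour has level $j$. By (1),
$$p_j(\theta)\le Kb^{1+\alpha}2^{-j\alpha}.\tag{4}$$
The next lemma shows that level $j$ varies on the scale $2^{-j/2}$, with a constant proportional to this observable probability.

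**Lemma 4.1** *Let Assumptions 2.1 and 2.3 hold. Let $F$ be a real function of the tour with $|F|\le\mathbf 1_{A_j}$, and let $\theta\in C_1$. Then $f(z):=E_{\theta+r_jz}F$ satisfies $\|f\|_{C^\beta(|z|\le1)}\le c\,p_j(\theta)$.*

*Proof* Put $n=2^{j+1}$ and $r=r_j$. On $A_j$, the tour has at most $n$ transitions. Let $\Lambda(\theta')$ be the sum of $\theta'\cdot g+\psi(\theta',\cdot)$ over these transitions, and let $\sigma:=\nabla\Lambda(\theta)$. A change of measure gives
$$f(z)=E_\theta[Fe^{\varphi(z)}],\qquad\varphi(z):=\Lambda(\theta+rz)-\Lambda(\theta).$$

Write $\varphi(z)=r\sigma\cdot z+\varphi_0(z)$. The function $\varphi_0$ and its gradient vanish at the origin. Its derivatives of order $2\le i<\beta$ are bounded by $cnr^i\le c$. The Hölder constant of its highest derivative is at most $cnr^\beta\le c$. Hence $\|\varphi_0\|_{C^\beta}\le c$, and the product rule gives
$$\|e^\varphi\|_{C^\beta}\le c(1+r|\sigma|)^{\lceil\beta\rceil}e^{r|\sigma|}\le ce^{2r|\sigma|}.\tag{5}$$

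Some $e\in\{\pm e_1,\dots,\pm e_N\}$ satisfies $e\cdot\sigma\ge|\sigma|/\sqrt N$. Since $\|\nabla^2\Lambda\|\le cn$ on $A_j$, this $e$ satisfies
$$\Lambda(\theta+n^{-1/2}e)-\Lambda(\theta)\ge n^{-1/2}e\cdot\sigma-c\ge2r|\sigma|-c .$$
Summing over all $2N$ directions and changing measure again, we obtain
$$E_\theta[\mathbf 1_{A_j}e^{2r|\sigma|}]\le c\sum_eE_\theta\big[\mathbf 1_{A_j}e^{\Lambda(\theta+n^{-1/2}e)-\Lambda(\theta)}\big]=2Nc\,p_j(\theta).$$
Together with (5), this justifies differentiation under the expectation and proves the claim. □

Define $w^{b,j}(\theta):=E_\theta[W\mathbf 1_{A_j}]$, so that $w^b=\sum_jw^{b,j}$. We denote Jacobians by $\mathrm D$.

**Lemma 4.2** *Let Assumptions 2.1 and 2.3 hold with $\alpha>2$, and fix $s$ with $2<s<\min\{\beta,2\alpha-2\}$. Then $\|w\|_{C^s(C_1)}+\|J\|_{C^s(C_1)}\le c$. Moreover, for some $\gamma_1<1$, on $C_1$,*
$$\mathrm Dw^b=\sum_j\mathrm Dw^{b,j},\qquad|\mathrm Dw^{b,j}|\le c2^{3j/2}p_j,\qquad|\mathrm Dw^b-\mathrm Dw|\le c\gamma_1^b .$$
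*Here $c$ and $\gamma_1$ may depend on $s$.*

*Proof* Apply Lemma 4.1 to the components of $2^{-j-1}W\mathbf 1_{A_j}$. This gives the bound on $\mathrm Dw^{b,j}$.

Choose $s'$ with $s<s'<\min\{\beta,2\alpha-2\}$. Rescaling the same lemma and using (4) gives
$$\|w^{b,j}\|_{C^{s'}(C_1)}\le cb^{1+\alpha}2^{j(1-\alpha+s'/2)}.$$
For pairs of points more than $r_j$ apart, the Hölder quotient is controlled here by the supremum bound on the derivative. The right-hand side is summable in $j$. Thus the series may be differentiated termwise, and $\|w^b\|_{C^{s'}}\le cb^{1+\alpha}$.

On a compact convex set with nonempty interior, the interpolation inequality
$$\|f\|_{C^s}\le c\|f\|_\infty^{1-s/s'}\|f\|_{C^{s'}}^{s/s'}$$
holds [16, Appendix A]. Apply it to $w^{b+1}-w^b$, whose supremum norm is at most $c\gamma^b$ by (1). We get $\|w^{b+1}-w^b\|_{C^s}\le c\gamma_1^b$ for some $\gamma_1<1$. Summing over $b$ proves the claims about $w$. The bound on $J=w_1/w_2$ follows because $w_2\ge1$. □

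### 4.2 Estimation Errors

Let $\mathcal G_k$ be the event that every value $\hat J$ in Step 1 is within $\delta_k^3$ of the corresponding value of $J$.

**Lemma 4.3** *Let Assumptions 2.1 and 2.2 hold, and fix $q\in(1,2]$ with $q<\alpha$. At every point used in Step 1,*
$$E\big[|\hat w-w|^q+|\hat J-J|^q\mid\mathcal F_k\big]\le c2^{-(q-1)k}.\tag{6}$$
*Hence $P(\mathcal G_k^c)\le ck^{12}2^{-(q-1)k}$. There is also a deterministic sequence $\eta_k\to0$ such that, on $\mathcal G_k$ and for all large $k$,*
$$|G_k-\nabla J(\theta_k)|\le2/k,\qquad\|\hat H_k-\nabla^2J(\theta_k)\|\le\eta_k.\tag{7}$$

*Proof* The vector $W$ involves a single excursion, so $E|W|^q\le c$. Independent centred real variables satisfy $E|\sum V_i|^q\le2\sum E|V_i|^q$ [17]. The bias $|w^b-w|$ is zero in the regenerative case, and at most $c\gamma^{k^2}\le c2^{-k}$ otherwise. These facts bound $\hat w-w$. Since $\hat w_2\ge1$ and $J$ is bounded, $|\hat J-J|\le c|\hat w-w|$. This proves (6), and Markov's inequality bounds $P(\mathcal G_k^c)$.

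On $\mathcal G_k$, Taylor's formula gives $|\bar G_k-\nabla J(\theta_k)|\le c\delta_k$, which is at most $1/k$ for large $k$. Also $|G_k-\bar G_k|\le1/k$ by Step 3. Finally, $\|\hat H_k-\nabla^2J(\theta_k)\|\le c(\delta_k+\omega(2\delta_k))$, where $\omega$ is the modulus of continuity of $\nabla^2J$. □

Set $L_k:=k^{4\alpha+8}$ in general. In the regenerative case, set $L_k:=1$ in either of the following situations:
$$\alpha>\alpha_c\text{ and }j_k=0,\qquad\text{or}\qquad\alpha<\alpha_c\text{ and }j_k=k/\alpha.\tag{8}$$

**Proposition 4.1** *Under Assumptions 2.1 and 2.3 with $\alpha>2$,*
$$E\big[|G_k-\nabla J(\theta_k)|^2\mid\mathcal F_k\big]\le cL_k2^{-\rho k}.$$

*Proof* All expectations are conditional on $\mathcal F_k$, and functions are evaluated at $\theta_k$ unless stated otherwise.

We begin with one level $j$. Write $p=p_j(\theta_k)$, $m=m_j$, $Z=Z_j$ and $\zeta=\zeta_j$. The count $Z$ is binomial with parameters $m$ and $p$.

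Condition on a value $Z\ge1$. Expand $w^{b,j}(\theta_k\pm r_j\zeta U\Delta)$ to order $\lceil\beta\rceil-1$. By Lemma 4.1, the remainder is at most $c2^jp\zeta^\beta$. By (2) and $E[N\Delta\Delta^{\mathsf T}]=I$, the polynomial part contributes exactly $\mathrm Dw^{b,j}$ to the mean of (3). The bias of $\Gamma_j$ is therefore at most $c2^{3j/2}p\zeta^{\beta-1}$.

Lemma 4.1 with $F=\mathbf 1_{A_j}$ shows that each perturbed tour has level $j$ with probability at most $cp$. The variance of $\Gamma_j$ is therefore at most $c2^{3j}p/(m\zeta^2)$.

If $Z=0$, then $\zeta=1$ and the error is $|\mathrm Dw^{b,j}|\le c2^{3j/2}p$. Combining the two cases,
$$E|\Gamma_j-\mathrm Dw^{b,j}|^2\le c2^{3j}\Big(p^2E(1+Z)^{-(1-1/\beta)}+\frac pmE\big[(1+Z)^{1/\beta};Z\ge1\big]\Big).$$
If $p=0$, the right-hand side vanishes. Otherwise,
$$E\frac1{1+Z}=\frac{1-(1-p)^{m+1}}{(m+1)p}\le\min\Big\{1,\frac1{mp}\Big\},$$
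and $(1+Z)^{1/\beta}\mathbf 1\{Z\ge1\}\le2Z^{1/\beta}\le2Z$. Jensen's inequality now gives
$$E|\Gamma_j-\mathrm Dw^{b,j}|^2\le c2^{3j}\min\{p^2,\ p^{1+1/\beta}m^{-(1-1/\beta)}\}.\tag{9}$$

We next sum over the levels. The bound (9) increases with $p$. Using (4) and the definition of $m_j$, we obtain
$$\big(E|\Gamma_j-\mathrm Dw^{b,j}|^2\big)^{1/2}\le cb^{1+\alpha}(1+|j-j_k|)\,\varepsilon_j,$$
where
$$\varepsilon_j:=2^{j(3/2-\alpha)}\min\big\{1,\ 2^{(j\alpha-k)(\beta-1)/(2\beta)}\big\}.$$
Regard $j$ as a real variable. On $[0,k/\alpha]$, $\log_2\varepsilon_j$ is affine with slope
$$\lambda:=\frac32-\frac{\alpha(\beta+1)}{2\beta}.$$
It runs from $-\frac k2(1-\frac1\beta)$ to $-\frac k2(2-\frac3\alpha)$. Beyond $k/\alpha$, its slope is $3/2-\alpha<0$. This has three consequences.

- In all cases, $\varepsilon_j\le2^{-\rho k/2}$.
- If $\alpha>\alpha_c$, then $\lambda<0$ and $\varepsilon_j\le2^{-\rho k/2}2^{\lambda j}$.
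- If $\alpha<\alpha_c$, then $\lambda>0$ and $\varepsilon_j\le2^{-\rho k/2}2^{-\lambda'|j-k/\alpha|}$, where $\lambda':=\min\{\lambda,\alpha-3/2\}$.

In the regenerative case under (8), the sum of the root mean squared errors is thus $O(2^{-\rho k/2})$. In general, it is $O(k^{2\alpha+4}2^{-\rho k/2})$.

By Lemma 4.2, the omitted levels $j>k$ contribute at most $cb^{1+\alpha}2^{k(3/2-\alpha)}\le cb^{1+\alpha}2^{-k/2}$. The difference $\mathrm Dw^b-\mathrm Dw$ is zero in the regenerative case and at most $c\gamma_1^{k^2}$ otherwise. With $\Gamma:=\sum_{j\le k}\Gamma_j$, Minkowski's inequality yields
$$E|\Gamma-\mathrm Dw|^2\le cL_k2^{-\rho k}.$$

It remains to pass to $G_k$. Since $\nabla J=(\mathrm Dw)^{\mathsf T}v(w)$,
$$\tilde G_k-\nabla J=(\Gamma-\mathrm Dw)^{\mathsf T}v(\hat w)+(\mathrm Dw)^{\mathsf T}(v(\hat w)-v(w)).$$
Here $\hat w$ is independent of $\Gamma$. Also $|v(\hat w)-v(w)|\le c|\hat w-w|$, because $\hat w_2,w_2\ge1$ and $w$ is bounded. By (6) with $q=2$, $E|\tilde G_k-\nabla J|^2\le cL_k2^{-\rho k}$.

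Projection is nonexpansive, so
$$|G_k-\nabla J|\le|\tilde G_k-\nabla J|+\big(|\bar G_k-\nabla J|-1/k\big)_+ .$$
For large $k$, the Taylor error in $\bar G_k$ is below $1/k$. By (6), the last term then has second moment at most $c\delta_k^{-2}2^{-k}$. This is $O(2^{-\rho k})$ because $\rho<1$. The remaining finitely many $k$ are absorbed into the constant. □

### 4.3 Convergence of the Iterates

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, with probability one, $J(\theta_k)$ converges and $\operatorname{dist}(\theta_k,\mathcal S)\to0$.*

*Proof* Let $\chi(\theta):=\max_{z\in C}\nabla J(\theta)\cdot(\theta-z)$. This function is nonnegative and Lipschitz on $C$, and its zero set is $\mathcal S$. By Lemma 4.3 and the Borel–Cantelli lemma, (7) holds for all large $k$, almost surely. In particular, $M_k$ is eventually bounded.

Let $R$ be the diameter of $C$, and let $z$ attain $\chi(\theta_k)$. For large $k$, the point $\theta_k+(a_k/R)(z-\theta_k)$ is feasible in Step 4. Since $1/k\le a_k$,
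$$\Psi_k(\theta_{k+1})\le-a_k\chi(\theta_k)/R+ca_k^2 .$$
Taylor's formula, (7) and $M_k\succeq0$ give $J(\theta_{k+1})-J(\theta_k)\le\Psi_k(\theta_{k+1})+ca_k^2$. Therefore
$$J(\theta_{k+1})\le J(\theta_k)-a_k\chi(\theta_k)/R+ca_k^2.$$
As $\sum a_k^2<\infty$ and $J$ is bounded, $J(\theta_k)$ converges and $\sum a_k\chi(\theta_k)<\infty$.

Since $\sum a_k=\infty$, we have $\liminf\chi(\theta_k)=0$. Moreover, $|\chi(\theta_{k+1})-\chi(\theta_k)|\le ca_k$. For any $\eta>0$, each passage of $\chi(\theta_k)$ from above $2\eta$ to below $\eta$ adds at least $\eta^2/c$ to $\sum a_k\chi(\theta_k)$. There are only finitely many such passages, so $\chi(\theta_k)\to0$. Compactness of $C$ completes the proof. □

The rate analysis rests on the following pathwise lemma.

**Lemma 4.4** *Let Assumptions 2.1 and 2.2 hold. Let $V\subset C$ be convex, let $\theta^*\in V\cap\mathcal S$, and suppose that $\nabla^2J\succeq\mu I$ on $V$, with $\mu>0$. Write $d_k:=\theta_k-\theta^*$ and $f_k:=J(\theta_k)-J(\theta^*)$. For all large $k$, if $\mathcal G_k$ occurs and $\theta_k,\theta_{k+1}\in V$, then:*

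*(a) if $|d_k|>a_k$, then $\sqrt{f_{k+1}}\le\sqrt{f_k}-a_k\sqrt{\mu/32}$;*

*(b) if $|d_k|\le a_k$, then $|d_{k+1}|\le\frac14|d_k|+\frac2\mu|G_k-\nabla J(\theta_k)|\le a_{k+1}$.*

*The threshold for $k$ depends only on $\mu$ and on the bounds and modulus of continuity of the derivatives of $J$.*

*Proof* By (7), $M_k=\hat H_k\succeq\mu I/2$ for large $k$.

(a) Since $1/k=o(a_k)$, (7) also gives
$$|J(y)-J(\theta_k)-\Psi_k(y)|\le\mu a_k^2/8$$
for all $y$ feasible in Step 4, once $k$ is large. Compare $\theta_{k+1}$ with the feasible point $y=\theta_k-a_kd_k/|d_k|$. Convexity on $V$ yields
$$f_{k+1}\le f_k-a_kf_k/|d_k|+\mu a_k^2/4 .$$
Because $\theta^*\in\mathcal S$, we have $f_k\ge\mu|d_k|^2/2$. Hence
$$a_kf_k/|d_k|\ge a_k\sqrt{\mu f_k/2}\ge\mu a_k^2/2,$$
and so $f_{k+1}\le f_k-\frac12a_k\sqrt{\mu f_k/2}$. Taking square roots proves (a).

(b) Now $\theta^*$ is feasible in Step 4, so optimality of $\theta_{k+1}$ gives
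$$(G_k+M_k(d_{k+1}-d_k))\cdot d_{k+1}\le0.$$
Also $\nabla J(\theta^*)\cdot d_{k+1}\ge0$. Combining these inequalities,
$$\tfrac\mu2|d_{k+1}|\le|G_k-\nabla J(\theta_k)|+|M_kd_k-\nabla J(\theta_k)+\nabla J(\theta^*)| .$$
By (7) and $|d_k|\le a_k$, the last term is at most $\mu|d_k|/8$ for large $k$. This is the first inequality in (b). The second holds because $a_k/4+4/(\mu k)\le a_{k+1}$ for large $k$. □

**Theorem 4.2** *Let Assumptions 2.1 and 2.3 hold with $\alpha>2$.*

*(i) If $\nabla^2J\succeq\mu I$ on $C$ for some $\mu>0$, and $\theta^*$ minimizes $J$ over $C$, then*
$$E|\theta_k-\theta^*|^2\le cL_k2^{-\rho k}.$$
*In terms of the expected number $T$ of transitions, the error is $O(T^{-\rho}(\log T)^c)$. In the regenerative case under (8), it is $O(T^{-\rho})$.*

*(ii) Without convexity, almost surely on the event that $\theta_k$ converges to a point $\theta^*$ with $\nabla^2J(\theta^*)\succ0$,*
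$$|\theta_k-\theta^*|^2=O(k^2L_k2^{-\rho k}).$$

*In both parts, $\theta^*$ may lie on the boundary of $C$.*

*Proof* (i) By Lemma 4.2, Assumption 2.2 holds, with bounds and a modulus of continuity that depend only on the constants in the assumptions. Apply Lemma 4.4 with $V=C$. Let $l:=\lceil c_1k^{2/3}\rceil$, where $c_1^2\mu/32>\max_CJ-\min_CJ$. For large $k$, put $\mathcal E_k:=\bigcap_{i=k-l}^k\mathcal G_i$.

On $\mathcal E_k$, case (a) cannot hold for every $i\in[k-l,k)$, because $\sum_{i=k-l}^{k-1}a_i\ge c_1$. Case (b) therefore holds at some such $i$, and it then persists up to $k$. By Lemma 4.3 with $q=2$,
$$P(\mathcal E_k^c)\le ck^{13}2^{-(k-l)}\le c2^{-\rho k}.$$
Use case (b) and Proposition 4.1 on $\mathcal E_k$, and the boundedness of $C$ on its complement. This gives
$$E|d_{k+1}|^2\le\tfrac18E|d_k|^2+cL_k2^{-\rho k}.$$
Since $1/8<2^{-\rho}$ and $L_k$ is nondecreasing, induction proves the bound. Remark 3.1 converts it into a bound in $T$.

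(ii) By Theorem 4.1, $\theta^*\in\mathcal S$. By Lemma 4.3, Proposition 4.1 and the Borel–Cantelli lemma, almost surely for all large $k$, $\mathcal G_k$ occurs and
$$|G_k-\nabla J(\theta_k)|^2\le k^2L_k2^{-\rho k}.$$
Apply Lemma 4.4 pathwise, with $V$ the intersection of $C$ and a small ball about $\theta^*$. Since $\sum a_k=\infty$, case (a) cannot continue indefinitely. Thus (b) holds from some index onwards, and iterating it proves the claim. □

**Remark 4.1** With the default $j_k=0$, the algorithm uses none of $\alpha,K,\gamma,\mu$. The pilot counts adapt the radii to the tail, and the Newton step adapts to the curvature. Knowledge of $\alpha$ serves only to remove logarithms when $\alpha<\alpha_c$.

## 5 Lower Bounds

Fix $\alpha,\beta>2$. Let $\mathcal M(K,\mu)$ be the class of regenerative models that satisfy Assumptions 2.1 and 2.3 and have $\nabla^2J\succeq\mu I$ on $C$.

A *simulation algorithm with budget $T$* may start simulations at $x_0$ or at any state it has already visited. Before each transition, it may choose a parameter in $C_2$ using all its previous observations. Transitions use fresh noise, and the algorithm sees all states and costs. It outputs a point $\hat\theta$ after an expected number of transitions that is at most $T$ under every model in the class.

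We use two pairs of models. Translate $C$ so that the origin is an interior point. Put $\phi(\theta):=\frac13+c_0|\theta|^2$, with $c_0>0$ so small that $\phi\le\frac23$ on $C_2$. Let $\theta^{(1)}$ denote the first coordinate of $\theta$.

*Pair I.* For small $\delta>0$, the states are independent Bernoulli variables with mean $\phi(\theta)\pm\delta^\beta\sin(\theta^{(1)}/\delta)$. Take $h(x)=x$ and $x_0=0$. Excursion sizes have geometric tails. The logarithms of the two transition probabilities have $C^\beta$ norms bounded uniformly in $\delta$.

*Pair II.* Let $n$ be a large integer and put $\eta:=n^{-\alpha}$. The state $x_0$ has cost zero, and two kinds of excursion start from it.

- With probability $1-\eta$, the process visits one further state and returns. That state has cost $1$ with probability $\phi(\theta)$ and cost $0$ otherwise.
- With probability $\eta$, it makes a *long* excursion. It spends $n$ steps at zero cost, accumulating the sum $S$ of $n$ independent $\mathcal N(\theta^{(1)},1)$ variables. It then spends $n$ steps at cost $\pm\sin(S/\sqrt n)$ and returns.

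The state in Pair II records a step counter, the running sum and the current cost. Thus $h$ is the same coordinate function in both models. The noise laws are also the same, and only $\Phi$ depends on the sign.

Short excursions have size at most $3$ and long ones have size at most $6n$, so Assumption 2.1 holds with $K=6^\alpha$. Assumption 2.3 holds uniformly in $n$. At $x_0$, give the three outcomes reference weights $\eta,1-\eta,1-\eta$ and take $\psi=0,\log\phi,\log(1-\phi)$. At a Gaussian step, take $g=\xi e_1$ and $\psi=-(\theta^{(1)})^2/2$.

**Lemma 5.1** *There are $K,\mu,c>0$ such that both pairs belong to $\mathcal M(K,\mu)$ for all small $\delta$ and large $n$. Suppose that the laws of $\hat\theta$ under the two members of a pair have total variation distance at most $1-\epsilon$. Then, under one of them,*
$$E|\hat\theta-\theta^*|^2\ge c\epsilon\,\delta^{2\beta-2}\ \text{ for Pair I},\qquad E|\hat\theta-\theta^*|^2\ge c\epsilon\,n^{3-2\alpha}\ \text{ for Pair II}.$$

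*Proof* In both pairs, the objectives have the form
$$J_\pm(\theta)=A\phi(\theta)\pm B\sin(\omega\theta^{(1)}).$$
In Pair I, $A=1$, $B=\delta^\beta$ and $\omega=1/\delta$. In Pair II, the mean excursion length is $\bar\tau=2+(2n-1)\eta$, and $E\sin(S/\sqrt n)=e^{-1/2}\sin(\sqrt n\,\theta^{(1)})$. Hence
$$A=(1-\eta)/\bar\tau,\qquad B=e^{-1/2}n^{1-\alpha}/\bar\tau,\qquad\omega=\sqrt n .$$

Since $\alpha,\beta>2$, both $B\omega$ and $B\omega^2$ tend to zero, and eventually $A\in[1/3,1]$. Therefore $\frac{c_0}2I\preceq\nabla^2J_\pm\preceq3c_0I$, and we may take $\mu=c_0/2$.

As $|\nabla J_\pm(0)|=B\omega\to0$, the minimizers are interior. Since $J_-(\theta)=J_+(-\theta)$, they are opposite points $\pm\theta^+$, with $|\theta^+|\ge B\omega/(3c_0)$. For every $z$,
$$|z-\theta^+|^2+|z+\theta^+|^2\ge2|\theta^+|^2.$$
Integrate this inequality against the minimum of the two laws of $\hat\theta$, which has mass at least $\epsilon$. The claim follows. □

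Below, $K$ and $\mu$ are as in Lemma 5.1. We also use the fact that two laws with Kullback–Leibler divergence at most $D$ have total variation distance at most $1-\frac12e^{-D}$ [18, Lemma 2.6].

**Theorem 5.1** *Let $\alpha,\beta>2$. For all large $T$, every simulation algorithm with budget $T$ satisfies*
$$\sup_{\mathcal M(K,\mu)}E|\hat\theta-\theta^*|^2\ge cT^{-\rho}.$$
*The lower bound $cT^{-(2-3/\alpha)}$ remains valid if the algorithm is told $g,\psi,\nu$ and observes the noise variables.*

*Proof* Take Pair I with $\delta=T^{-1/(2\beta)}$. At any parameter, one transition has divergence at most $c\delta^{2\beta}$ between the two models. By the chain rule, the divergence between the complete histories is at most $c\delta^{2\beta}T=c$. Lemma 5.1 gives the bound $cT^{-(1-1/\beta)}$.

Now take Pair II with $n=\lceil(2T)^{1/\alpha}\rceil$. Drive both models with the same noise and the same internal randomization of the algorithm. The histories agree until a long excursion begins, even if the algorithm has the additional information in the statement. Each transition begins one with conditional probability at most $\eta$. The probability that this happens before the algorithm stops is therefore at most $\eta T\le1/2$. Lemma 5.1 with $\epsilon=1/2$ gives the bound $cn^{3-2\alpha}\ge cT^{-(2-3/\alpha)}$. □

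By Theorems 4.2 and 5.1, the minimax mean squared error over $\mathcal M(K,\mu)$ has exact order $T^{-\rho}$ when $\alpha\ne\alpha_c$. At $\alpha=\alpha_c$, it has this order up to a logarithmic factor.

**Theorem 5.2** *Let $\alpha,\beta>2$. Suppose that an algorithm observes only $T$ values $J(\theta)+\mathcal N(0,1)$, with independent noise, at adaptively chosen parameters in $C_2$. Then, for all large $T$,*
$$\sup_{\mathcal M(K,\mu)}E|\hat\theta-\theta^*|^2\ge cT^{-(1-1/\min\{\beta,\,2\alpha-2\})}.$$
*If $2<\alpha<1+\beta/2$, this exponent is strictly smaller than $\rho$.*

*Proof* For either pair, $|J_+-J_-|\le2B$, so the histories have divergence at most $2TB^2$. This is bounded if we take $\delta=T^{-1/(2\beta)}$ in Pair I and $n=\lceil T^{1/(2\alpha-2)}\rceil$ in Pair II. Lemma 5.1 then gives the bounds $cT^{-(1-1/\beta)}$ and $cT^{-(2\alpha-3)/(2\alpha-2)}$.

If $2<\alpha<1+\beta/2$, then $\alpha<2\alpha-2<\beta$. Thus $(2\alpha-3)/(2\alpha-2)$ is smaller than both $(2\alpha-3)/\alpha$ and $1-1/\beta$. □

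**Remark 5.1** On this class, noisy values of $J$ can yield the classical exponent $1-1/\beta$ only if $\alpha\ge1+\beta/2$, a requirement that grows without bound in $\beta$. The multilevel algorithm attains that exponent as soon as $\alpha\ge\alpha_c$, with a logarithmic factor at equality, and $\alpha_c<3$ for every $\beta$.

## 6 Conclusions

We gave a simultaneous perturbation Newton algorithm that converges to the exact Kuhn–Tucker set for twice continuously differentiable average costs, under a tail and ergodicity condition on excursions. For strongly convex objectives with $\alpha,\beta>2$, and under the smoothness condition on the noise density, it attains the minimax exponent $\min\{1-1/\beta,\,2-3/\alpha\}$. For $2<\alpha<1+\beta/2$, this exponent cannot be reached from values of the objective in Gaussian noise.

The rate results do not cover $\alpha\le2$ or transition laws that are discontinuous in the parameter, and the dependence on the dimension has not been optimized. It remains open whether the algorithm can also adapt to $\beta$, and whether the logarithms can be removed without a regeneration state.

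## References

1. Glynn, P.W., L'Ecuyer, P.: Likelihood ratio gradient estimation for stochastic recursions. Adv. Appl. Probab. **27**, 1019–1053 (1995)
2. L'Ecuyer, P., Glynn, P.W.: Stochastic optimization by simulation: convergence proofs for the GI/G/1 queue in steady-state. Manag. Sci. **40**, 1562–1578 (1994)
3. Kiefer, J., Wolfowitz, J.: Stochastic estimation of the maximum of a regression function. Ann. Math. Stat. **23**, 462–466 (1952)
4. Spall, J.C.: Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. IEEE Trans. Autom. Control **37**, 332–341 (1992)
5. Spall, J.C.: Adaptive stochastic approximation by the simultaneous perturbation method. IEEE Trans. Autom. Control **45**, 1839–1853 (2000)
6. Bhatnagar, S., Prashanth, L.A.: Simultaneous perturbation Newton algorithms for simulation optimization. J. Optim. Theory Appl., DOI 10.1007/s10957-013-0507-1 (2013)
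7. Pachal, S., Prashanth, L.A., Bhatnagar, S., Achar, A.: Generalized random direction Newton algorithms for stochastic optimization. arXiv:2602.19893 (2026)
8. Kartikey, K., Bhatnagar, S.: Finite-time analysis of multi-timescale stochastic optimization algorithms. arXiv:2603.29380 (2026)
9. Polyak, B.T., Tsybakov, A.B.: Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm. **26**, 126–133 (1990)
10. Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276 (2026)
11. Hong, M., Lee, J.D., Yu, Q.: Hessian-dependent sample complexity in zeroth-order stochastic optimization: suboptimality of convex-support sampling and optimal sample complexity. arXiv:2612.07429 (2026)
12. Liu, H., Li, Q., Wai, H.-T.: Two-timescale derivative free optimization for performative prediction with Markovian data. arXiv:2310.05792 (2023)
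13. Prokhorov, B., Chebykin, S., Gasnikov, A., Beznosikov, A.: Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160 (2026)
14. Giles, M.B.: Multilevel Monte Carlo path simulation. Oper. Res. **56**, 607–617 (2008)
15. Bubeck, S., Cesa-Bianchi, N., Lugosi, G.: Bandits with heavy tail. IEEE Trans. Inf. Theory **59**, 7711–7717 (2013)
16. Hörmander, L.: The boundary problems of physical geodesy. Arch. Ration. Mech. Anal. **62**, 1–52 (1976)
17. von Bahr, B., Esseen, C.-G.: Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Stat. **36**, 299–303 (1965)
18. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
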